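# Online Battery Swapping Assignment with Spare Batteries: The Optimal Range Stretch Is $2^{\Theta(\log^* J)}$

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how much extra driving range is needed to assign electric vehicles (EVs) online to $J$ battery swapping stations that hold spare batteries. Travel times form an arbitrary metric, and the battery supply is exogenous. Suppose that in hindsight every EV could drive at most $R$ and wait at most $W$. We give a deterministic online algorithm that knows $R$ and $W$, uses $1+\varepsilon$ times the supply plus $O(\varepsilon^{-1}\log J)$ batteries per station, and lets every EV drive at most $O_\varepsilon(7^{\log^* J})R$ and wait at most $R+W$. Conversely, for every constant supply factor and any fixed number of extra batteries, some metrics force a drive of $2^{(1-o(1))\log^* J}R$, even with randomization. With supply factor $2+\varepsilon$ and the same order of extra batteries, the optimal competitive ratio for the maximum delay is likewise $2^{\Theta(\log^* J)}$. The algorithm solves a linear program of exponential size.**

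## I. Introduction

Battery swapping refuels an EV within minutes, provided that the EV reaches a station that has a charged battery. An EV that asks for a swap has little energy left, so a long detour can strand it. You, Pang, Chen, Low and Sun [1] therefore impose a hard range constraint when they assign stations to EVs. They show that the requests of one time slot can be assigned optimally by bipartite matching. Later requests are unknown, however, and an early decision may use up every battery within reach of a later EV. The operator can protect itself by stocking more batteries, or by asking EVs to call while they still have more range. We ask how much of each it needs.

Earlier work mostly concerns the total cost. An online version of [1] with a tight competitive ratio for EV cost plus congestion is given in [2]. Without replenishment, minimizing total distance is the online transportation problem. Its optimal deterministic ratio is $2J-1$ [3], and doubling all capacities makes the ratio constant [4]. Less is known about the largest distance, which is what a range constraint limits. If no extra range is allowed, capacities must be multiplied by $\Theta(\log J)$ [5]. Anthony and Chung [6], [7] study the largest distance with extra capacity, and find that the algorithms that work for the total distance are not effective for it. Related tradeoffs arise in edge orientation with reassignments. There $O(\log\log n)$ flips per insertion suffice in $n$-vertex forests with high probability [8], and iterated logarithms appear when deletions are allowed [9], [10]. In our problem no EV is ever reassigned.

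Specifically, we allow the operator a constant multiple of the supply and logarithmically many extra batteries per station. We show that the factor by which the range must grow is then $2^{\Theta(\log^* J)}$, in the worst case over metrics. Thus the constant ratio of [4] has no counterpart for the largest distance, but the loss grows more slowly than any fixed iterate of the logarithm. The upper bound is independent of the number of EVs and of the time horizon. It holds under any replenishment schedule, and it also controls waiting.

The upper bound uses duality to turn the online problem into a covering problem on the tree of all scenarios, which we solve by a recursion on the height of the tree. Replacing a time by the scale of a dyadic interval is the idea of Cole and Vishkin [11], also used in private learning [12]. The lower bound is in the spirit of the stepping-up lemma [13], and uses iterated $\mathbb Z_2$-covers of graphs like those in [14]. An iterated graph construction in which a parameter doubles at each step also appears in [10].

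Section II states the model. Section III gives the online algorithm, Section IV proves the lower bound, and Section V concludes.

## II. Problem Formulation

### A. Decision variables, states, and constraints

Time is slotted. There are $J\ge2$ stations. Stations and EVs lie in a metric space whose distances $d$ are integer travel times. Let $B_j(t)$ be the number of charged batteries released at station $j$ up to slot $t$, including its initial stock. As in [1], $B_j$ is nondecreasing and does not depend on the assignment.

Finitely many EVs $i=1,2,\dots$ request service at slots $t_1\le t_2\le\cdots$ from positions $x_i$. The operator must irrevocably assign a station $j$ to EV $i$ before it sees EV $i+1$. The EV drives $d(x_i,j)$ and arrives at slot $t_i+d(x_i,j)$. Stations serve first-come, first-served, with ties broken by index. The $k$-th EV to arrive takes the $k$-th battery, and waits if that battery has not been released.

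An instance is *$(R,W)$-feasible* if some assignment lets every EV drive at most $R$ and wait at most $W$. The range $R$ is common to all EVs, as when they call at a fixed state of charge.

### B. Online station assignment problem

The online operator has *supply $(s,a)$* if its station $j$ releases $\lfloor sB_j(t)+a\rfloor$ batteries up to slot $t$. The $a$ extra batteries are thus provided only once. The operator has *stretch* $c$ if every EV drives at most $cR$ on every $(R,W)$-feasible instance. Feasibility always refers to the original supply $B$. We seek the least stretch for a given supply.

We write $\log$ for $\log_2$ and $\log^{(k)}$ for the $k$-th iterate of $x\mapsto\max\{1,\log x\}$. Let $\log^*J$ be the least $k\ge 1$ with $\log^{(k)}J=1$.

## III. Online Solution

***Theorem 1:*** Suppose $R$ and $W$ are given, and the supply is known $R+W$ slots ahead. There are deterministic online algorithms that keep every wait at most $R+W$ on $(R,W)$-feasible instances and achieve the following.

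(a) For $\varepsilon\in(0,1]$, stretch $K_\varepsilon7^{\log^*J}$ with supply $(1+\varepsilon,\ 7\varepsilon^{-1}\ln J)$, where $K_\varepsilon$ depends only on $\varepsilon$.

(b) For every integer $k\ge1$, stretch $O(6^k)$ with supply $(O(24^k\log^{(k)}J),\ 2\ln J)$.

The proof has four steps. Section III-A removes travel delays and integrality. Section III-B reduces the remaining problem to a covering problem on trees, which Section III-C solves. Section III-D lowers the supply factor to $1+\varepsilon$.

### A. Reformulation as fractional loading

A *load sequence* reveals at each step $i$ a station $v_i$, a weight $w_i\in[0,1]$, and capacities $b_j(i)\ge0$ that are nondecreasing in $i$. A *$(\rho,\lambda)$-plan* is an array $\pi_{ij}\ge0$, supported on $d(v_i,j)\le\rho$, with

$$\sum_j\pi_{ij}=w_i,\qquad\sum_{i'\le i}\pi_{i'j}\le\lambda b_j(i)\quad\text{for all }i,j.$$

A plan is produced *online* if row $i$ is fixed at step $i$.

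***Lemma 1:*** Suppose that, given any $\rho$, a $(c\rho,\lambda)$-plan can be produced online for every load sequence that has a $(\rho,1)$-plan. Then for $\eta\in(0,1]$ there is an online assignment with stretch $2c+1$, waits at most $R+W$, and supply

$$(s,a)=\big((1+\eta)\lambda,\ (1+\eta)\eta^{-1}\ln J\big).$$

*Proof:* Let $v_i$ be a station nearest to $x_i$, and set $w_i=1$ and $b_j(i)=B_j(t_i+R+W)$. In the hindsight assignment, EVs $1,\dots,i$ all get batteries by slot $t_i+R+W$. Since $d(x_i,v_i)\le R$, that assignment is a $(2R,1)$-plan. Produce a $(2cR,\lambda)$-plan $\pi$ online.

We round it with a pessimistic estimator [15]. Let $F_j$ be the fractional load of station $j$ so far, and $N_j$ the number of EVs assigned to it. Put

$$\Phi=\sum_j(1+\eta)^{N_j}e^{-\eta F_j}.$$

Assigning EV $i$ to $j$ with probability $\pi_{ij}$ multiplies the $j$-th term in expectation by $(1+\eta\pi_{ij})e^{-\eta\pi_{ij}}\le1$. So some $j$ with $\pi_{ij}>0$ does not increase $\Phi$, and we choose it. The EV drives at most $R+2cR$. From $\Phi\le J$ and $\ln(1+\eta)\ge\eta/(1+\eta)$, after step $i$ we have

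$$N_j\le\lfloor sB_j(t_i+R+W)+a\rfloor. \tag{1}$$

Suppose the $k$-th arrival at $j$ occurs at slot $\tau$. The first $k$ arrivals all made their requests by slot $\tau$. Applying (1) at the last of these requests shows that the $k$-th battery is released by slot $\tau+R+W$. ∎

### B. Reduction to covering on trees

Consider a finite rooted forest. Write $|n|$ for the depth of node $n$, and $n\preceq m$ if $m$ is $n$ or a descendant of $n$. We then say that $m$ is *below* $n$. The forest has *height at most $T$* if all depths lie in $\{0,\dots,T-1\}$.

A *price* is a nonnegative function $g$ on the nodes such that $g(n)$ is at least the sum of $g$ over the children of $n$. Hence $g(n)$ bounds the sum of $g$ over any antichain below $n$. A minimum of prices is a price.

A *profile of length $c$* is a sequence of prices $g=(g_0\ge g_1\ge\dots\ge g_c)$. Two profiles are *adjacent*, written $g\sim h$, if

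$$g_{r+1}\le h_r\quad\text{and}\quad h_{r+1}\le g_r\qquad(0\le r<c).$$

***Definition 1:*** A *$(T,c,C)$-rule* assigns a function $\phi_{g,n}\ge0$ on the nodes below $n$ to every forest of height at most $T$, profile $g$ of length $c$, and node $n$. It must have three properties.

1) *Covering:* $\sum_m\phi_{g,n}(m)=g_c(n)$.
2) *Locality:* $\phi_{g,n}$ depends only on $|n|$, the subtree at $n$, and the restriction of $g$ to that subtree.
3) *Packing:* for every profile $h$ and node $o$,

$$\sum_m\ \sup_{g\sim h,\ n\succeq o}\phi_{g,n}(m)\le C\,h_0(o). \tag{2}$$

The interpretation is as follows. A request at node $n$ must be paid $g_c(n)$. It may postpone payment to later nodes $m$, where a hindsight plan tells which station pays. Packing says that the requests near one station choose nearly the same nodes.

***Lemma 2:*** Suppose a $(T,c,C)$-rule exists. Consider load sequences with at most $T$ steps, unit weights, capacities in $\{0,\dots,T\}$, and a $(\rho,1)$-plan. For these, a $(c\rho,C)$-plan can be produced online.

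*Proof:* The nonempty sequences of this kind form a finite forest under extension, of height at most $T$. Let $v_n$ and $b_j(n)$ be the data of the last step of node $n$. It suffices to find, for every $n$, a distribution $X(n,\cdot)$ on the stations within $c\rho$ of $v_n$ such that

$$\sum_{n\preceq m}X(n,j)\le Cb_j(m)\quad\text{for all }m,j. \tag{3}$$

Give these constraints multipliers $y_j(m)\ge0$, and define the prices $p_j(n)=\sum_{m\succeq n}y_j(m)$. For each station $v$, define the profile

$$g^v_r(n)=\min\{p_j(n):d(v,j)\le r\rho\},\qquad 0\le r\le c.$$

By Farkas' lemma, (3) is solvable if for all multipliers

$$\sum_ng_c^{v_n}(n)\le C\sum_{j,m}y_j(m)b_j(m). \tag{4}$$

Let $\phi_n$ be the function that the rule assigns to $g^{v_n}$ and $n$. For each node $m$, fix a $(\rho,1)$-plan $\pi^m$ of the sequence $m$. By covering, the left side of (4) equals

$$\sum_j\sum_m\sum_{n\preceq m}\pi^m_{nj}\,\phi_n(m).$$

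Fix $j$ and $m$. Lay the amounts $\pi^m_{nj}$ consecutively on the half-line, in order of arrival. The interval of $n$ lies in $[0,b_j(n)]$, so the innermost sum is at most

$$\int_0^\infty\max\{\phi_n(m):d(v_n,j)\le\rho,\ b_j(n)\ge z\}\,dz,$$

where an empty maximum is zero.

The triangle inequality gives $g^{v_n}\sim g^j$ whenever $d(v_n,j)\le\rho$. The nodes with $b_j\ge z$ form a union of disjoint subtrees. Apply (2) at their roots $o$, using $g_0^j(o)\le p_j(o)$. The integrand, summed over $m$, is then at most $C\sum_{m:\,b_j(m)\ge z}y_j(m)$. Integrating over $z$ and summing over $j$ gives (4). ∎

Next we remove the bound on the number of steps.

***Lemma 3:*** Let $T=J^3+J$, and suppose a $(T,c,C)$-rule exists. Then a $(c\rho,18C)$-plan can be produced online for every load sequence that has a $(\rho,1)$-plan.

*Proof:* Fix a $(\rho,1)$-plan $\pi$ for the analysis, and ignore steps of weight zero. Let

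$$M_i=\max\{b_j(i):d(v_i,j)\le\rho\}>0.$$

Step $i$ has *class* $e\in\mathbb Z$ if $J^e\le M_i<J^{e+1}$. We treat each class separately, with unit $u=J^{e-1}$. The plan $\pi$ sends less than $J^{e+1}$ of class $e$ to each station, so the class has total weight at most $J^3u$.

At each station, cut the arriving weight of the class into consecutive *chunks* of size $u$. A chunk is opened when its first part arrives, so at most $T$ chunks are opened. A chunk opened at step $i$ becomes a unit request at $v_i$, with capacities

$$\beta_j(i)=\begin{cases}\min\{\lceil3b_j(i)/u\rceil,\,T\}&\text{if }b_j(i)\ge u,\\0&\text{otherwise.}\end{cases}$$

We claim that the chunk sequence has a $(\rho,1)$-plan. Let each chunk copy the routing under $\pi$ of the preceding chunk at the same station, which has fully arrived. We make two exceptions.

- The first chunks have no predecessor. Their total size is at most $Ju$.
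- We do not copy portions that $\pi$ sent to a station whose capacity was then below $u$. These also total at most $Ju$.

Send the exceptional weight of a chunk opened at step $i$ to a station attaining $M_i\ge Ju$. By step $i$, station $j$ has received at most $b_j(i)$ through copying. It has received at most $2Ju$ through exceptions, and only if $b_j(i)\ge Ju$. It has received nothing if $b_j(i)<u$. This proves the claim.

Apply Lemma 2 to the chunks, and route all weight in a chunk by that chunk's distribution. Write $b=b_j(i)$. A class loads $j$ only if $u\le b$, and then by at most

$$Cu\beta_j(i)\le C\min\{4b,\ 2J^3u\}.$$

The four largest such units contribute at most $16Cb$. The others have $u\le b/J^4$ and together contribute at most $2Cb$. ∎

### C. Recursive covering

Placing the mass $g_1(n)$ at $n$ itself is a $(T,1,T)$-rule, because $g_1\le h_0$ and each depth contributes at most $h_0(o)$ to (2). The next lemma handles exponentially greater height at a constant-factor loss in both other parameters.

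***Lemma 4:*** If an $(L+1,c,C)$-rule exists, then a $(2^L,\,6c+9,\,24C)$-rule exists.

*Proof:* Let $\psi$ be the given rule, $T=2^L$ and $\ell=3c+4$. Fix a forest of height at most $T$. For a price $q$ and $t\ge|n|$, put

$$q(n;t)=\sum_{m\succeq n,\ |m|=t}q(m).$$

This is nonincreasing in $t$ and vanishes at $t=T$. A *dyadic interval* is a set of depths $I=[I^-,I^+)\subseteq[0,T)$ whose length is a power of two that divides $I^-$.

We build two auxiliary forests of height at most $L+1$. The first is used when much of a price is lost inside later dyadic intervals. The second is used otherwise.

**Step 1: The interval forest.** The nodes of $\mathbb D$ are the pairs $(I,n)$ with $I$ dyadic and $|n|=I^-$. For $I\ne[0,T)$, the parent of $(I,n)$ is $(I',n')$. Here $I'\supset I$ is the dyadic interval of twice the length, and $n'\preceq n$ has depth $(I')^-$.

For prices $P\ge Q$, define

$$K[P,Q](I,n)=\min_q\ \big(q(n)-q(n;I^+)\big),$$

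where $q$ ranges over the prices on the subtree at $n$ with $Q\le q\le P$. For fixed $q$, the quantity minimized at a non-singleton interval equals the sum of the corresponding quantities at the children in $\mathbb D$. Hence $K[P,Q]$ is a price on $\mathbb D$. It can only decrease if $P$ increases or $Q$ decreases.

Moreover, $q(n)-q(n;I^+)$ is the sum of the nonnegative losses $q(m)-q(m;|m|+1)$ over all $m\succeq n$ with $|m|\in I$. So for any antichain $\mathcal A$ of such nodes,

$$K[P,Q](I,n)\ge\sum_{m\in\mathcal A}\big(Q(m)-P(m;I^+)\big). \tag{5}$$

Let $\mathcal B(n)$ consist of the nodes $(I,m)$ of $\mathbb D$ such that $m\succeq n$ and $I$ is a maximal dyadic subinterval of $[|n|,T)$. These intervals partition $[|n|,T)$. Taking $q=P$ and telescoping gives

$$\sum_{b\in\mathcal B(n)}K[P,Q](b)\le P(n). \tag{6}$$

A profile $g$ of length $\ell$ yields a profile $\hat g$ of length $c$ on $\mathbb D$:

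$$\hat g_r=K[g_{2c+2-r},\,g_{2c+2+r}],\qquad 0\le r\le c.$$

If $g\sim h$, then $g_{2c+1-r}\ge h_{2c+2-r}$ and $g_{2c+3+r}\le h_{2c+2+r}$, and the same holds with $g,h$ exchanged. Therefore $\hat g\sim\hat h$.

**Step 2: The rounding forest.** Let $\lceil t\rceil_\kappa$ be the least multiple of $2^\kappa$ that is at least $t$. For a node $n$, the tree $\mathbb U(n)$ has the nodes

$$(m,\kappa)\quad\text{with}\quad0\le\kappa\le L,\quad m\succeq n,\quad|m|=\lceil|n|\rceil_\kappa.$$

For $\kappa\ge1$, the parent of $(m,\kappa)$ is the unique node $(m',\kappa-1)$ with $m'\preceq m$. A price $q$ induces the price $(m,\kappa)\mapsto q(m)$ on $\mathbb U(n)$. Let $\bar g$ be the profile induced by $g_0,\dots,g_c$.

The subtree at $(m,\kappa)$ is the same in every $\mathbb U(n)$ that contains this node. By locality, so is $\psi_{\bar g,(m,\kappa)}$.

We *project* a function on $\mathbb D$ or $\mathbb U(n)$ to the original forest by moving the mass at $(I,m)$ or $(m,\kappa)$ to $m$.

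**Step 3: An intermediate rule.** Let $g$ have length $\ell$. Call $(g,n)$ a *pair* if $\theta(g,n):=g_\ell(n)>0$. Define

$$\Delta(g,n)=\sum_{b\in\mathcal B(n)}\hat g_c(b).$$

Let $I(g,n)$ be the smallest dyadic interval $I\ni|n|$ with $g_c(n;I^+)\le\theta(g,n)/2$. It exists because $[0,T)$ qualifies.

We record one inequality. Let $(f,n)$ and $(g^1,m_1),\dots,(g^p,m_p)$ be pairs whose profiles are all adjacent to one profile $h$. Suppose the $m_i$ form an antichain below $n$, and $I(g^i,m_i)\subseteq[|n|,T)$ for all $i$. Then

$$\Delta(f,n)\ge\tfrac12\sum_i\theta(g^i,m_i). \tag{7}$$

Indeed, adjacency through $h$ gives $f_{c+2}\le g^i_c$ and $f_{3c+2}\ge g^i_\ell$. For each $i$ there is a unique $(I,m)\in\mathcal B(n)$ with $I(g^i,m_i)\subseteq I$ and $m\preceq m_i$. Apply (5) to $\hat f_c=K[f_{c+2},f_{3c+2}]$ at each member of $\mathcal B(n)$. The term of $m_i$ is at least $g^i_\ell(m_i)-g^i_c(m_i;I^+)\ge\theta(g^i,m_i)/2$, which proves (7).

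We now define a function $\chi_{g,n}$ of total mass $\theta=\theta(g,n)$ on the nodes below $n$.

*Type 1: $\Delta(g,n)\ge\theta/4$.* Let $\chi_{g,n}$ be the projection of

$$\frac{\theta}{\Delta(g,n)}\sum_{b\in\mathcal B(n)}\psi_{\hat g,b}.$$

The prefactor is at most $4$.

*Type 2: $\Delta(g,n)<\theta/4$.* Write $I=I(g,n)$. Inequality (7), applied to the single pair $(g,n)$, shows that $I^-<|n|$. In particular $I$ has two halves, say of length $2^\kappa$, and a midpoint $t$. By minimality of $I$, the depth $|n|$ lies in the left half and $g_c(n;t)>\theta/2$. Thus $t=\lceil|n|\rceil_\kappa$. Let $\chi_{g,n}$ be the projection from $\mathbb U(n)$ of

$$\frac{\theta}{g_c(n;t)}\sum_{m\succeq n,\ |m|=t}\psi_{\bar g,(m,\kappa)}.$$

The prefactor is at most $2$.

In both types the summands have disjoint supports before projection, and the construction is local.

**Step 4: Packing for flat pairs.** Fix a profile $h$, a node $o$ and an integer $\nu\ge0$. Call $(g,n)$ *flat* if $g\sim h$, $n\succeq o$ and $\theta(g,n)\ge2^{-\nu}h_0(n)$. We show that

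$$\sum_m\sup_{(g,n)\text{ flat}}\chi_{g,n}(m)\le(2\nu+8)\,C\,h_0(o). \tag{8}$$

For pairs of type 1, every member of $\mathcal B(n)$ lies below a member of $\mathcal B(o)$. By packing for $\psi$ and (6), these pairs contribute at most

$$4C\sum_{b\in\mathcal B(o)}\hat h_0(b)\le4Ch_0(o).$$

Among flat pairs of type 2, say that $(f,n)$ *precedes* $(g,m)$ if $n\preceq m$ and $|n|\le I(g,m)^-$. This forces $|n|<|m|$. The *generation* of a pair is the number of links in the longest chain of this relation that ends at it. Let $\mathcal A_i$ be the antichain of topmost nodes among the pairs of generation $i\ge0$. For each $n\in\mathcal A_i$, choose one pair of generation $i$ at $n$, and call its value $\theta_i(n)$.

First we bound the contribution of one generation. Let $n\in\mathcal A_i$, and let $(g,m)$ have generation $i$ with $m\succeq n$. The pair chosen at $n$ does not precede it, so

$$I(g,m)^-<|n|\le|m|.$$

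Hence $|n|$ also lies in the left half of $I(g,m)$, and the midpoint is $\lceil|n|\rceil_\kappa$, where $2^\kappa$ is the length of a half. All nodes at which $\chi_{g,m}$ invokes $\psi$ therefore belong to the single tree $\mathbb U(n)$. Packing for $\psi$ on these trees shows that generation $i$ contributes at most

$$2C\sum_{n\in\mathcal A_i}h_0(n). \tag{9}$$

Next we show that the generations decay. A pair chosen at a node of $\mathcal A_{i+1}$ has a predecessor of generation $i$. So it is also preceded by the pair $(f,n)$ chosen at some $n\in\mathcal A_i$. By (7), the chosen pairs of generation $i+1$ below this $n$ have total value at most $2\Delta(f,n)<\theta_i(n)/2$. Since $\theta_0\le h_0$, induction gives

$$\sum_{n\in\mathcal A_i}\theta_i(n)\le2^{-i}h_0(o).$$

Flatness and the antichain property now give

$$\sum_{n\in\mathcal A_i}h_0(n)\le\min\{1,2^{\nu-i}\}\,h_0(o).$$

Summing (9) over $i$ yields $2(\nu+2)Ch_0(o)$. Together with type 1, this proves (8).

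**Step 5: Making pairs flat.** Let $g$ have length $2\ell+1=6c+9$. For $\nu\ge0$, define a profile of length $\ell$ by

$$g^{(\nu)}_r=\min\{g_{\ell+1+r},\ 2^{-\nu}g_r\}.$$

This operation preserves adjacency. Let $\theta=g_{2\ell+1}(n)$. If $\theta=0$, set $\phi_{g,n}=0$. Otherwise let $\nu\ge0$ be the largest integer with $2^{-\nu}g_\ell(n)\ge\theta$, and set

$$\phi_{g,n}=\chi_{g^{(\nu)},n}.$$

Locality is clear, and covering holds because $g_\ell^{(\nu)}(n)=\theta$. If $g\sim h$, then

$$h_0^{(\nu)}(n)\le h_{\ell+1}(n)\le g_\ell(n)<2^{\nu+1}\theta.$$

So for $n\succeq o$ the pair $(g^{(\nu)},n)$ is flat relative to $h^{(\nu)}$, with parameter $\nu+1$. Also $h_0^{(\nu)}(o)\le2^{-\nu}h_0(o)$. By (8), the left side of (2) is at most

$$\sum_{\nu\ge0}(2\nu+10)\,2^{-\nu}\,C\,h_0(o)=24\,C\,h_0(o).\qquad∎$$

Let $T_0=J^3+J$ and $T_{k+1}=\lceil\log T_k\rceil+1$. Then $T_1\le3\log J+3$, and by induction $T_k\le6\log^{(k)}J$ for $k\ge1$. Start from the $(T_k,1,T_k)$-rule and apply Lemma 4 $k$ times. This gives a $(T_0,c_k,C_k)$-rule with

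$$c_k\le3\cdot6^k,\qquad C_k=6\cdot24^k\log^{(k)}J. \tag{10}$$

Lemma 3 and Lemma 1 with $\eta=1$ now prove Theorem 1(b).

### D. Greedy layers and the algorithm

A *greedy layer* with parameters $(\rho,s)$ has its own capacities $sb_j(i)$. At step $i$ it places as much of $w_i$ as fits at stations within $\rho$ of $v_i$, and passes on the remainder $w_i'$. The counting below is of the kind used in [4], [5].

***Lemma 5:*** If a load sequence has a $(\rho,\lambda)$-plan, then the remainder after a greedy layer $(\rho,s)$ has a $(3\rho,\ \lambda^2/(\lambda+s))$-plan.

*Proof:* For a set $Y$ of steps, put

$$\operatorname{cap}_\rho(Y)=\sum_j\max\{b_j(i):i\in Y,\ d(v_i,j)\le\rho\}.$$

View each increment of $b_j$ as a resource available from its step on. By Hall's theorem, a $(\rho,\lambda)$-plan exists if and only if $w(Y)\le\lambda\operatorname{cap}_\rho(Y)$ for all $Y$.

Let $Y$ consist of steps with positive remainder. A station within $\rho$ of a step of $Y$ is full after the last such step. Let $Z$ consist of $Y$ and all steps that contributed to these full loads. Then

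$$w(Z)\ge w'(Y)+s\operatorname{cap}_\rho(Y)\ge(1+s/\lambda)\,w'(Y).$$

Every step of $Z$ is within $2\rho$ of a step of $Y$ that is no earlier. Therefore

$$w(Z)\le\lambda\operatorname{cap}_\rho(Z)\le\lambda\operatorname{cap}_{3\rho}(Y).$$

The two displays give Hall's condition for the remainder. ∎

> **Algorithm 1: Online station assignment**
>
> **Input:** $R,W,\varepsilon$.
>
> **Initialization:** $\eta\leftarrow\varepsilon/6$, $k\leftarrow\log^*J$, $\rho\leftarrow2R$, $\lambda\leftarrow1$.
>
> **while** $\lambda>\eta^2$: append a greedy layer $(\rho,\eta\lambda)$, then set $\rho\leftarrow3\rho$ and $\lambda\leftarrow\lambda/(1+\eta)$.
>
> **while** $\lambda>\eta/(18C_k)$: append a greedy layer $(\rho,\sqrt\lambda)$, then set $\rho\leftarrow3\rho$ and $\lambda\leftarrow\lambda^{3/2}$.
>
> **for** each EV $i$:
> 1. Form step $i$ of the load sequence as in Lemma 1.
> 2. Pass its weight through the layers in order.
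> 3. Route the remainder by Lemma 3, with range $\rho$ and capacities $\lambda b_j(i)$.
> 4. Round the combined row as in Lemma 1.

*Proof of Theorem 1(a):* By Lemma 5, the remainder after each layer has a $(\rho,\lambda)$-plan for the updated values of $\rho$ and $\lambda$.

The layers of the first loop have total supply factor at most $\eta\sum_{i\ge0}(1+\eta)^{-i}=1+\eta$. In the second loop, $\sqrt\lambda$ starts at no more than $\eta$ and at least halves each time, so these layers use at most $2\eta$. The final routing uses $18C_k\lambda\le\eta$. After rounding, the supply factor is at most $(1+\eta)(1+4\eta)\le1+\varepsilon$. The additive term is at most $7\varepsilon^{-1}\ln J$.

The first loop creates $O(\eta^{-1}\log(1/\eta))$ layers. The second creates at most $\log_{3/2}\log(18C_k)+O(1)$. By (10), $\log(18C_k)=O(k)$. So the layers multiply the range by $O_\varepsilon(k^3)$, and the stretch is $O_\varepsilon(k^36^k)=O_\varepsilon(7^k)$. ∎

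*Remark 1:* The additive term is used only for rounding. If every station starts with at least $7\varepsilon^{-2}\ln J$ batteries, supply $(1+2\varepsilon,0)$ suffices.

*Remark 2:* The algorithm needs a solution of (3), a linear program of size exponential in a polynomial of $J$. Theorem 1 concerns what an online operator can guarantee, and makes no claim of efficiency.

### E. Unknown range and waiting time

The *delay* of an EV is its travel time plus its wait. Let OPT be the least maximum delay achievable in hindsight with supply $B$, and assume it is finite. Without replenishment, minimizing the maximum delay is the bottleneck problem of [6] with capacitated sites.

***Corollary 1:*** Suppose the supply schedule is known in advance, and let $\varepsilon\in(0,1]$. With supply $(2+\varepsilon,\ 28\varepsilon^{-1}\ln J)$, a deterministic online algorithm that is not told OPT has maximum delay $O_\varepsilon(7^{\log^*J})\cdot\mathrm{OPT}$.

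*Proof:* Split the supply into two copies, each sufficient for Theorem 1(a) with parameter $\varepsilon/2$. Let $c$ be the resulting stretch. Let $R$ be the least number in $\{0,1,2,4,\dots\}$ that is at least the optimum of the requests seen so far. This value never decreases, and those requests are $(R,R)$-feasible.

Whenever $R$ changes, switch to the other copy, restart Algorithm 1 on it with $W=R$, and replay the earlier requests. By (1), the current run gives each EV $i$ a distinct *nominal* battery of the current copy. This battery is within distance $cR$ and is released by slot $t_i+2R$.

Maintain a permutation $\beta$ of all batteries, initially the identity. Reserve for each new EV the image under $\beta$ of its nominal battery, and send it to that station. At a switch, exchange the values of $\beta$ on the old and new nominal batteries of each earlier EV. Every earlier EV keeps its reservation, so no battery is reserved twice.

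At one switch, a battery takes part in at most one exchange, and its partner is within distance $2cR$. Since $R$ at least doubles, $\beta$ displaces every battery by at most $4cR$. When EV $i$ is served, $\beta$ moves only batteries released by slot $t_i+2R$. Thus EV $i$ drives at most $5cR$, and its reserved battery is released by that slot. The last paragraph of the proof of Lemma 1 bounds every wait by twice the final $R$, and the final $R$ is at most $2\,\mathrm{OPT}$. ∎

## IV. Lower Bound

***Theorem 2:*** Let $k\ge1$ be an integer, let $s\ge1$ and $a\ge0$, and suppose $\log^{(k)}J\ge6(sk+2)$. There are a metric with $J$ stations, initial stocks with no replenishment, and a distribution over $(1,0)$-feasible instances with the following property. With probability at least $1/2$, any randomized online algorithm with supply $(s,a)$ either makes some EV drive more than $2^k$ or leaves some EV without a battery.

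For constant $s$, one can take $k=(1-o(1))\log^*J$, whatever the value of $a$. So both the stretch and the competitive ratio for the maximum delay are at least $2^{(1-o(1))\log^*J}$. Theorems 1(b) and 2 also describe a large constant stretch $c$. With $a=2\ln J$, the least supply factor lies between two iterated logarithms of $J$, each with $\Theta(\log c)$ iterations, up to factors depending only on $c$.

We first construct a dense graph that looks sparse in every scenario, and then turn it into an instance.

### A. Ordered graphs and their covers

Let $G=(V,E)$ be a loopless multigraph with a total order on its edges. Measure the distance between edges in the line graph. Let $\mu(e)$ be the least edge within distance $r$ of $e$.

Call $G$ *$(r,\alpha)$-sparse* if, for every edge $f$, the set

$$F(f)=\{e:\mu(e)\le f<e\}$$

has an orientation with all in-degrees at most $\alpha$. Every ordered graph is $(0,0)$-sparse.

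The *cover* $\tilde G$ has vertex set $V\times\{0,1\}^E$. For each edge $e=uv$ and each string $z$, it has a *lift* of $e$ joining $(u,z)$ to $(v,z')$, where $z'$ is $z$ with coordinate $e$ flipped. Each vertex $(v,z)$ meets exactly one lift of each edge at $v$. The ratio of edges to vertices is unchanged.

For a lift $\tilde e$ of $e$, let $S(\tilde e)$ be the set of strings that agree with its endpoints on all coordinates before $\mu(e)$. This set is an interval in the lexicographic order. An edge within distance $r$ of $\tilde e$ flips a coordinate no earlier than $\mu(e)$. Consequently:

$$\text{every endpoint of an edge within distance }r\text{ of }\tilde e\text{ has its string in }S(\tilde e). \tag{11}$$

For a string $\sigma$, put $A(\sigma)=\{\tilde e:\sigma\in S(\tilde e)\}$.

***Lemma 6:*** Let $G$ be $(r,\alpha)$-sparse. Then every $A(\sigma)$ has an orientation with in-degrees at most $\alpha+1$. Moreover, $\tilde G$ is $(2r+1,\alpha+1)$-sparse under a suitable order.

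*Proof:* Let $\tilde e\in A(\sigma)$ be a lift of $e$. There are two cases.

1) Its endpoints disagree with $\sigma$ at some coordinate before $e$. Both then have the same first disagreement $f$, and $\mu(e)\le f<e$. Orient $\tilde e$ as $e$ is oriented in $F(f)$.
2) Its endpoints agree with $\sigma$ before $e$. Exactly one of them disagrees at $e$. Orient $\tilde e$ toward that endpoint.

A vertex whose first disagreement is $f$ receives at most $\alpha$ edges in the first case. In the second case it can receive only its lift of $f$. A vertex with no disagreement receives nothing. This proves the first claim.

Order the lifts by $\max S(\tilde e)$, breaking ties arbitrarily. Fix a lift $\tilde f$, and let $\sigma=\max S(\tilde f)$. Suppose $\tilde e'\le\tilde f<\tilde e$, with $\tilde e$ and $\tilde e'$ at distance at most $2r+1$. By (11), a vertex midway between them has its string in $S(\tilde e)\cap S(\tilde e')$. Hence

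$$\min S(\tilde e)\le\max S(\tilde e')\le\sigma\le\max S(\tilde e),$$

so $\tilde e\in A(\sigma)$. The set $F(\tilde f)$ for radius $2r+1$ is therefore contained in $A(\sigma)$, and the first claim applies. ∎

### B. The instance

*Proof of Theorem 2:* Let $D=\lfloor sk\rfloor+2$ and $M=\lceil a\rceil+1$, so that $skM+a<DM$. Start with two vertices joined by $2D$ parallel edges, and apply Lemma 6 $k-1$ times. The result $G=(V,E)$ has $|E|=D|V|$ and is $(r,k-1)$-sparse, where $r=2^{k-1}-1$.

Put a station with $kM$ batteries at every vertex of $\tilde G$. Subdivide each edge into two edges of length one. Use the shortest-path metric, truncated at $2^k+1$.

Draw $\sigma$ uniformly from $\{0,1\}^E$. The requests come in rounds indexed by the edges $f\in E$, in increasing order. In round $f$, release $M$ EVs at the midpoint of every $\tilde e\in A(\sigma)$ that lifts an edge $e$ with $\mu(e)=f$. By Lemma 6, the instance is $(1,0)$-feasible. The input through round $f$ depends only on the coordinates of $\sigma$ before $f$.

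Consider a deterministic algorithm that, for every $\sigma$, keeps all drives at most $2^k=2r+2$. By (11), it sends an EV at $\tilde e$ to a station $(v,z)$ with $z\in S(\tilde e)$. Given the input so far, $\sigma$ is uniform on $S(\tilde e)$. So $z=\sigma$ with probability $1/|S(\tilde e)|$.

Each $e\in E$ has exactly $|S(\tilde e)|$ lifts in $A(\sigma)$. The $|V|$ stations $(v,\sigma)$ therefore receive $M|E|=DM|V|$ EVs in expectation. For some $\sigma$, one of them receives at least $DM>skM+a$ EVs. Thus every deterministic algorithm fails for at least one of the $2^{|E|}$ strings.

Now take $2^{|E|}$ copies of the metric at mutual distance $2^k+1$, and play them in turn with independent strings. Conditional on the earlier copies, a deterministic algorithm fails on each copy with probability at least $2^{-|E|}$. It survives all copies with probability at most $1/e<1/2$. A randomized algorithm is a mixture of deterministic ones, so the same bound holds for it.

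It remains to count stations. A cover replaces $m$ edges by $m2^m$ edges, and $3m2^m\le2^{3m}$. So three times the number of edges starts at $6D$ and is at most exponentiated by each cover. The number of stations is $|V|2^{2|E|}\le2^{3|E|}$, which is at most a tower of $k$ twos topped by $6D$. By hypothesis this is at most $J$. Add distant empty stations to reach exactly $J$. ∎

## V. Conclusion

We have determined the range that online station assignment requires in general metrics, up to the constant in the exponent. With any constant supply factor above one and logarithmically many extra batteries per station, the optimal stretch is $2^{\Theta(\log^*J)}$. The same order is optimal for the maximum delay when the supply factor exceeds two. The lower bound uses specially constructed metrics and says nothing about planar road networks. It remains open whether the additive spare batteries can be removed, whether the upper bound can be attained in polynomial time, and whether the base of the exponent is exactly two.
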